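# When Does a Blurred Edge Create a Mode of the Parzen Image Density?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a blurred edge creates a mode, and hence a mean-shift segment, of the Parzen density of a grey-level image in the joint domain-range space. We work with the fine-lattice limit of this density, for product kernels with fixed bandwidths and i.i.d. residuals. An edge is a monotone profile with unimodal slope. For the standard kernels and generalized Gaussian residuals of shape β, there is a threshold that does not depend on the bandwidths. If β ≥ 1, no edge creates a strict mode. If β < 1, a suitable single edge creates arbitrarily many modes. The first statement holds whenever the spatial window is log-concave and the noise-smoothed range kernel is even with a log-concave rate of descent, and neither class can be enlarged among the even unimodal kernels we consider. For Gaussian kernels we extend it to round edges, away from their centre, and to finely sampled images. We also show that it has no counting version: with Gaussian kernels and no noise, a monotone staircase with two slope minima per period can have any number N ≥ 2 of modes per period.

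## 1. Introduction

Mean-shift segmentation assigns each pixel to a mode of a kernel density estimate in the joint space of position and intensity [6]. Singh and Ahuja [14] model the image as a regression function plus generalized Gaussian (GGD) residuals, and select the bandwidths from this model. They report that modes appear on blurred boundaries and that ramps break into steps. They attribute the first effect to the global bandwidth, but find that adapting it locally does not help. This raises a question that comes before bandwidth selection. *Apart from sampling effects, can a single blurred edge create a mode at any bandwidth?*

Three lines of earlier work bear on this question.

(A) *One variable.* Ibragimov [9] proved that a density preserves unimodality under convolution if and only if it is log-concave. A log-concave kernel can turn two modes into arbitrarily many [2], but the Gaussian kernel never increases their number [12].

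(B) *Several variables.* Here even Gaussian smoothing creates modes [5, 7]. Recent finiteness theorems and upper bounds [1, 10] concern finite mixtures. The bounds grow with the number of components, so they cannot exclude a mode on an edge.

(C) *Images.* Buades, Coll and Morel [4] explain the staircasing of neighborhood filters by a small-window expansion. The closest result we know is that of Garreau [8, Theorem 4.1]. It treats a sharp boundary between two constant colors, with a Gaussian kernel, weak Gaussian noise and a contrast of at least three bandwidths. At each pixel near the boundary, the estimated density is shown to increase away from it with high probability. Blur is not covered.

The joint density depends nonlinearly on the signal, so (A) does not settle the question. Our contributions concern its fine-lattice limit for product kernels.

1. We prove a two-variable counterpart of Ibragimov's theorem (Theorem 1). For log-concave spatial windows and an explicit class of range kernels and residuals, it excludes strict modes for every edge profile, contrast, noise level and bandwidth. For Gaussian kernels we also treat round edges away from their centre, and fine lattices (Theorem 2 and Corollary 1).
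2. We show that the GGD shape β = 1 is the exact threshold, and that the kernel classes are maximal (Theorems 3 and 4). Log-concavity of the range kernel is not enough.
3. We show that the modes of a monotone signal are not bounded by any multiple of the number of its slope minima, even for Gaussian kernels (Theorem 5).

Section 2 sets up the model. Section 3 proves the absence of modes and Section 4 its sharpness. Section 5 treats staircases, and Section 6 concludes.

## 2. Model

As in [14], the image is $I(t)=r(t)+\epsilon(t)$. It is observed on the lattice $\Delta\mathbb Z^d$, and the residuals are i.i.d. with density $g$. For a spatial window $a$ and a range kernel $k$, the Parzen estimate is

$$\hat F(x,u)=\Delta^d\sum_{t\in\Delta\mathbb Z^d}a(x-t)\,k(u-I(t)).$$

The bandwidths are absorbed into the probability densities $a$ and $k$. The mean of $\hat F$ is a Riemann sum for

$$F(x,u)=\int a(x-t)\,b(u-r(t))\,dt,\qquad b=k*g. \tag{1}$$

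Without noise, $b=k$. We take $d=1$ unless stated otherwise. This covers straight boundaries in any dimension: if $r$ depends on one linear coordinate, (1) reduces to the case $d=1$ with $a$ replaced by a marginal. Marginals of log-concave functions are log-concave, by Prékopa's theorem [11].

A function is *unimodal* if its superlevel sets are intervals. An **edge** is a $C^1$ function $r:\mathbb R\to\mathbb R$ whose derivative is bounded, nonnegative and unimodal. Examples are a step blurred by any continuous unimodal line spread function, and a ramp with rounded ends. Falling edges follow by reflection.

A **peak** of $F$ is a compact set $D$ with $\max_D F>\max_{\partial D}F$. Every peak has a local maximum in its interior, and every strict local maximum lies in a peak. Peaks persist under small uniform perturbations of $F$.

Let $\mathcal K$ be the class of probability densities of the form

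$$b(v)=\int_{|v|}^\infty p(s)\,ds \tag{2}$$

with $p\ge0$ log-concave on $(0,\infty)$. The class is invariant under scaling. It contains the Gaussian, Epanechnikov, biweight, triangular, Laplace and logistic kernels. The GGD $g(v)\propto e^{-|v/\sigma|^\beta}$ has $p(s)\propto s^{\beta-1}e^{-(s/\sigma)^\beta}$, so it lies in $\mathcal K$ exactly when $\beta\ge1$.

**Lemma 1.** *The class $\mathcal K$ is closed under convolution.*

*Proof.* Let $b_1,b_2$ be bounded densities of the form (2), with any $p_1,p_2\ge0$. Since $b_1=\int_0^\infty 1_{[-s,s]}\,p_1(s)\,ds$, for $v>0$ we have

$$-(b_1*b_2)'(v)=\int_0^\infty p_1(s)\,[b_2(v-s)-b_2(v+s)]\,ds=\iint_{|v-s|\le s'\le v+s}p_1(s)p_2(s')\,ds\,ds'. \tag{3}$$

The constraint defines a convex set of triples $(v,s,s')$. If $p_1$ and $p_2$ are log-concave, Prékopa's theorem shows that (3) is log-concave in $v$. ∎

When one factor is Gaussian, this is the preservation of log-concavity by the Dirichlet heat flow on a half-line [3]. In that case the convolution is also smooth with bounded derivatives, and by (3) its derivative is negative on $(0,\infty)$. We call members of $\mathcal K$ with these properties *regular*. We write $\phi_h$ for the centred Gaussian density of standard deviation $h$.

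## 3. Analysis

At each critical point of $F$ we shall find a direction in which the second derivative is positive. The next lemma supplies the direction. Its test function need not be monotone across $t_0$, which matters because ours has a pole there.

**Lemma 2.** *Let $w$ be continuous and integrable on an open interval, negative to the left of an interior point $t_0$ and positive to its right. Let $q$ be bounded, continuous and unimodal. Suppose that $\int w=\int wq=0$, and put $m=\int|w|q\big/\int|w|$. If $q$ is not constant, $f$ is strictly increasing on each side of $t_0$, and $fw$ is integrable, then*

$$\int f\,w\,(m-q)>0.$$

*Proof.* Let $J_-$ and $J_+$ be the two sides of $t_0$. The integrals of $|w|$ over the two sides agree, and so do those of $|w|q$. Hence

$$\int_{J_-}w\,(m-q)=\int_{J_+}w\,(m-q)=0. \tag{4}$$

The interval $S=\{q\ge m\}$ therefore meets both sides, and so contains $t_0$.

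If $S\supset J_+$, then (4) forces $q=m$ on $J_+$, and this side contributes zero. Otherwise $c=\sup S$ lies in $J_+$. On $J_+$, the function $w(m-q)$ is nonpositive before $c$ and positive after it. By (4),

$$\int_{J_+}f\,w\,(m-q)=\int_{J_+}(f-f(c))\,w\,(m-q)>0.$$

Likewise, either $q=m$ on $J_-$, or $c=\inf S$ lies in $J_-$. In the second case $w(m-q)$ is negative before $c$ and nonnegative on the rest of $J_-$, so this side contributes a positive amount. As $q$ is not constant, at least one contribution is positive. ∎

### 3.1. Straight Edges

**Theorem 1.** *Let $r$ be an edge.*

*(a) If $a$ is log-concave and $b\in\mathcal K$, then $F$ has no peak, and hence no strict local maximum. This applies in particular when $k,g\in\mathcal K$.*

*(b) Let $a$ and $k$ be Gaussian, and let $g\in\mathcal K$ or the noise be absent. If $r$ is not affine, then $F$ has at most one critical point, and any such point is a nondegenerate saddle.*

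*Proof. Step 1: critical points are saddles.* Assume that $r$ is not affine, that $b$ is regular, and that $a$ is a positive Schwartz function with $(\log a)'$ strictly decreasing. Put

$$w(t)=a(x-t)\,b'(u-r(t)).$$

Differentiation of (1), with an integration by parts for $F_x$, gives

$$F_u=\int w,\qquad F_x=-\int w\,r'. \tag{5}$$

The sign of $w$ is that of $r-u$. So at a critical point $u$ lies in $U=(\inf r,\sup r)$. Since $\{r'>0\}$ is an interval, each $u\in U$ equals $r(t_0)$ for exactly one $t_0$.

We have $\partial_xw=\alpha w$ and, for $t\ne t_0$, $\partial_uw=\gamma w$, where

$$\alpha(t)=(\log a)'(x-t),\qquad \gamma(t)=(\log|b'|)'(u-r(t)).$$

The function $\alpha$ is strictly increasing. The function $\gamma$ is nondecreasing on each side of $t_0$, because $|b'|$ is log-concave on each half-line.

At a critical point, (5) lets us apply Lemma 2 with $q=r'$. The resulting $m$ is nonnegative, so we may take $f=\alpha+m\gamma$. Holding $m$ fixed and differentiating (5), we obtain

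$$(\partial_x+m\,\partial_u)^2F=\int(\alpha+m\gamma)\,w\,(m-r')>0. \tag{6}$$

On the other hand, whenever $u\in U$ and $F_x=0$,

$$F_{xx}=-\int(\alpha-\alpha(t_0))\,w\,r'<0. \tag{7}$$

Thus every critical point is a nondegenerate saddle.

*Step 2: proof of (b).* Step 1 applies by Lemma 1. Fix $u\in U$. As $x\to+\infty$, the Gaussian ratio $a(x-t)/a(x-t_0)$ increases to $\infty$ for $t>t_0$ and decreases to $0$ for $t<t_0$. By (5), $F_x<0$ for large $x$. Similarly, $F_x>0$ for large $-x$.

By (7), $F_x(\cdot,u)$ has exactly one zero $x(u)$, which is smooth in $u$. The critical points of $F$ correspond to those of $L(u)=F(x(u),u)$ on $U$. At each of them, $L''=\det(\nabla^2F)/F_{xx}>0$. A function on an interval with this property has at most one critical point.

*Step 3: proof of (a).* If $r$ is affine, then $F$ is constant along a family of parallel lines and has no peak. Otherwise, Step 1 applies to $a_h(t)=e^{-ht^2}(a*\phi_h)(t)$ and $b_h=b*\phi_h$. The corresponding function $F_h$ has no local maximum. As $h\to0$,

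$$\|F_h-F\|_\infty\le\|a_h-a\|_1\|b\|_\infty+\|b_h-b\|_\infty\to0.$$

A peak of $F$ would be a peak of $F_h$ for small $h$, which is impossible. ∎

### 3.2. Round Edges

Curvature adds a term to (6). For a round boundary this term has the right sign.

**Theorem 2.** *Let $d\ge2$, let $a$ be an isotropic Gaussian, let $k$ be Gaussian, and let $g\in\mathcal K$ or the noise be absent. Let $r(t)=\rho(|t|)$, where $\rho\in C^2(0,\infty)$ and $\rho'$ is positive and bounded. Put $e(s)=s\rho''(s)/\rho'(s)$, and assume that $\min(e,0)$ is nonincreasing. Then the Hessian of $F$ has a positive eigenvalue at every critical point with $x\ne0$. In particular, all local maxima lie over the centre.*

*The assumption on $e$ holds if $\rho'$ is log-concave. It also holds for a dark ball of any radius under isotropic Gaussian blur of any width.*

Bright balls follow by reversing intensities.

*Proof.* Scale $a$ to unit variance. Let $Z(z)$ be the average of $e^{z\theta_1}$ over the unit sphere. For $z>0$ put $A=Z'/Z$ and $E=zA'/A$. Since $A$ and $A'$ are the mean and variance of $\theta_1$ under the tilted measure, $0<A<1$ and $A'>0$.

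We first check that $E$ is strictly decreasing. This is a property of a ratio of Bessel functions, and we include a proof for completeness. From $Z''+(d-1)Z'/z=Z$ we get $E=z(1/A-A)-(d-1)$. Therefore

$$E'=(A+1/A)(B-E),\qquad B=\frac{1-A^2}{1+A^2}.$$

Near zero, $E=1-\frac{2z^2}{d(d+2)}+O(z^4)$ exceeds $B=1-\frac{2z^2}{d^2}+O(z^4)$. At a first zero of $E-B$ we would have $(E-B)'=-B'>0$, which is impossible. Hence $E'<0$. It follows that $0<E<1$, so $A(z)/z$ is decreasing as well.

Write $R=|x|>0$. In polar coordinates, up to a common positive constant,

$$F_u=\int_0^\infty w\,ds,\qquad F_R=-\int_0^\infty w\,q\,ds,$$

where

$$w=s^{d-1}e^{-(R^2+s^2)/2}Z(Rs)\,b'(u-\rho(s)),\qquad q=\rho'(s)A(Rs).$$

Now $s(\log q)'=e(s)+E(Rs)$. This is positive where $e\ge0$, and strictly decreasing on the possibly empty half-line where $e<0$. So $q$ is unimodal and not constant.

At a critical point, $w$ changes sign at a single $s_0$. Take $m>0$ from Lemma 2. We have $\partial_Rw=\alpha w$, where $\alpha=sA(Rs)-R$ is strictly increasing in $s$. We also have $\partial_uw=\gamma w$ as before, and $\partial_Rq=qE(Rs)/R$. Using $\int wq=0$,

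$$(\partial_R+m\,\partial_u)^2F=\int(\alpha+m\gamma)\,w\,(m-q)+\frac1R\int\big(E(Rs_0)-E(Rs)\big)\,w\,q.$$

The first integral is positive by Lemma 2, and the second has a nonnegative integrand. This proves the main assertion.

The assumption on $e$ holds whenever $e(s)/s$ or $e(s)/s^2$ is nonincreasing. The first condition is log-concavity of $\rho'$. For a ball of radius $R_0$ and blur width $\sigma$, the divergence theorem gives $\rho'(s)\propto e^{-s^2/2\sigma^2}Z'(z)$ with $z=R_0s/\sigma^2$. Hence

$$\frac{e(s)}{s^2}=-\frac1{\sigma^2}+\frac{R_0^2}{\sigma^4}\left(\frac{A(z)}z+\frac{E(z)}{z^2}\right),$$

which is decreasing. ∎

### 3.3. Sampled Images

**Corollary 1.** *Fix a straight edge in $\mathbb R^d$ and kernels as in Theorem 1(b), or a round edge and kernels as in Theorem 2. Let $D\subset\mathbb R^{d+1}$ be compact, and disjoint from $\{x=0\}$ in the round case. There are $c,C>0$ such that, for $\Delta\le1$,*

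$$\Pr\{\hat F\text{ has a local maximum in }D\}\le C\exp(-c\Delta^{-d}).$$

*Proof.* By compactness, $\max\{|\nabla F|,\lambda_{\max}(\nabla^2F)\}$ has a positive lower bound on $D$. So $\hat F$ has no local maximum there if its first two derivatives are uniformly close enough to those of $F$.

The third derivatives of $\hat F$ and $F$ are bounded, uniformly in $\Delta\le1$ and in the residuals. It therefore suffices to have closeness on a fixed finite net. At a point of the net, each derivative of $\hat F$ is a sum of independent terms whose squared ranges total $O(\Delta^d)$. Its mean is a Riemann sum converging to the corresponding derivative of $F$. Hoeffding's inequality gives the bound for small $\Delta$, and enlarging $C$ covers the rest. ∎

## 4. Sharpness of the Conditions

Call $(a,b)$ *admissible* if both are even densities, nonincreasing on $[0,\infty)$ and at least one strictly so, with $a$ continuous and $b$ absolutely continuous. With $p=-b'$ and $\lambda>0$, define

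$$K_\lambda(y)=\int_{|y|}^\infty a(t)\,p(\lambda t)\,dt.$$

This function is continuous, integrable and not identically zero. We say that a function *has $N$ valleys* if there are points $x_0<\dots<x_{2N}$ such that its value at each odd-indexed point is strictly below its values at both neighbors.

**Lemma 3.** *Let $(a,b)$ be admissible. Suppose that $K_\lambda*\zeta$ has $N$ valleys for some $\lambda>0$ and some unimodal distribution $\zeta$. Then, for some smooth bounded edge, $F$ has $N$ peaks with disjoint interiors.*

*Proof.* Replace $\zeta$ by $\zeta*\phi_h$ with $h$ small. The valleys persist, and by [9] the new $\zeta$ is a smooth bounded unimodal density. Let $\eta$ be its distribution function, and consider the edges $r_\varepsilon(t)=\lambda t+\varepsilon\eta(t)$ for $\varepsilon\ge0$.

Put $G(\varepsilon,x,y)=F(x,\lambda x+y)$. Then $G(0,x,y)=C(y):=\int a(t)b(y+\lambda t)\,dt$. Writing $a$ and $b$ as mixtures of indicators of centred intervals shows that $C(y)<C(0)$ for $y\ne0$. The inequality is strict because one of the two mixing measures has full support. Moreover,

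$$\partial_\varepsilon G=-\int a(x-t)\,\eta(t)\,b'(\lambda x+y-r_\varepsilon(t))\,dt.$$

This is jointly continuous, as one sees by taking the argument of $b'\in L^1$ as the variable of integration. At $\varepsilon=y=0$ it equals $-(K_\lambda'*\eta)(x)=-(K_\lambda*\zeta)(x)$. Consequently,

$$\max_{|y|\le1}G(\varepsilon,x,y)=C(0)-\varepsilon\,(K_\lambda*\zeta)(x)+o(\varepsilon),$$

whereas $G=C(1)+O(\varepsilon)$ on $|y|=1$. For small $\varepsilon$, each parallelogram $x_{2j-2}\le x\le x_{2j}$, $|y|\le1$, is therefore a peak.

To make the edge bounded, multiply $r_\varepsilon'$ by a smooth, compactly supported, unimodal cutoff with maximum value $1$ on $[-M,M]$. Keep $r_\varepsilon$ unchanged on that interval. For large $M$ the slope remains unimodal. The change in $F$ is at most $b(0)\int_{|t|>M}a(x-t)\,dt$, so the peaks persist. ∎

### 4.1. The Shape of the Residuals

**Theorem 3.** *Fix a continuous, even, log-concave window $a$ and a range kernel $k\in\mathcal K$. Let the residuals be GGD with any scale and with shape $\beta>0$.*

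*(a) If $\beta\ge1$, no edge produces a peak.*

*(b) If $\beta<1$, then for every $N$ some smooth bounded edge produces $N$ peaks with disjoint interiors.*

*Proof.* Part (a) is Theorem 1. Let $\beta<1$. By (3), $b=k*g$ is strictly decreasing on $[0,\infty)$, so $(a,b)$ is admissible.

The ratio $g(y-c)/g(y)$ is at most $e^{|c/\sigma|^\beta}$ and tends to $1$ as $y\to\infty$. Members of $\mathcal K$ decay at least exponentially. Dominated convergence therefore gives $b(y-c)/g(y)\to1$, and so

$$b(y-c)/b(y)\to1\qquad\text{for each fixed }c. \tag{8}$$

Choose $y_0>0$ with $(N+1)b(y_0)<b(0)$. For $j=1,\dots,N$, use (8) to choose $x_j>y_{j-1}$ with

$$\sum_{i<j}\,[b(x_j-y_i)-b(x_j)]<\tfrac12b(x_j),$$

and then choose $y_j>2x_j$ with $b(y_j-x_j)<\frac12b(x_j)$.

The density $\zeta\propto\sum_{i=0}^N1_{[0,y_i]}$ is unimodal, and

$$(b*\zeta)'(y)\propto\sum_{i=0}^N\,[b(y)-b(y-y_i)].$$

This sum is negative at each $y_j$, by the choice of $y_0$. It is positive at each $x_j$: the term $i=j$ outweighs the earlier terms, and the later terms are positive. So $b*\zeta$ has $N$ valleys.

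Finally, as $\lambda\to\infty$,

$$\lambda K_\lambda(y/\lambda)=\int_{|y|}^\infty a(v/\lambda)\,p(v)\,dv\to a(0)\,b(y)$$

uniformly in $y$. For large $\lambda$, Lemma 3 applies to the density $\lambda\zeta(\lambda\,\cdot)$. ∎

### 4.2. The Kernel Classes

The Laplace density is both log-concave and in $\mathcal K$. Testing against it shows that neither class in Theorem 1(a) can be enlarged within admissible pairs.

**Theorem 4.** *Let $(a,b)$ be admissible, and suppose that no edge produces a peak. Then $K_\lambda$ is log-concave for every $\lambda>0$. In particular, if $a$ is a Laplace density then $b\in\mathcal K$, and if $b$ is a Laplace density then $a$ is log-concave.*

*Proof.* If $K_\lambda$ is not log-concave, Ibragimov's theorem gives a unimodal $\zeta$ for which the continuous function $K_\lambda*\zeta$ is not unimodal. That function has a valley, and Lemma 3 yields a peak.

Let $a$ be Laplace. Rescaling $K_\lambda$ and multiplying by an exponential shows that

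$$y\mapsto\mu\int_0^\infty e^{-\mu s}p(y+s)\,ds$$

is log-concave on $(0,\infty)$ for every $\mu>0$. As $\mu\to\infty$ it converges to $p$ almost everywhere, so $p$ has a log-concave version.

If $b$ is Laplace, the same argument shows that $a$ is log-concave on $(0,\infty)$. Being even, continuous and nonincreasing there, it is log-concave on $\mathbb R$. ∎

Log-concavity of $b$ is insufficient even for the window $a=\phi_1$. Let $p$ be proportional to $1_{(0,1)}+2\cdot1_{(1,2)}$, so that $b$ is concave on its support. At $y=1/\lambda$, with derivatives taken from the left,

$$\frac{K_\lambda K_\lambda''}{(K_\lambda')^2}=\frac{2y\int_y^{2y}\phi_1}{\phi_1(y)}\to2\qquad(\lambda\to0).$$

Log-concavity would bound this ratio by $1$. So some edge produces a peak.

## 5. Staircases

Let $a$ be Gaussian, let $b=\phi_h$, and let $r'$ be positive and continuous. As $h\to0$, the substitution $v=r(t)$ in (1) gives

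$$F(x,r(t))\to a(x-t)/r'(t)$$

locally uniformly. Each valley of the slope thus produces a peak at small range bandwidth, and unimodality cannot be dropped from Theorem 1.

This limit, Theorem 1 and the one-variable theory all suggest that, for Gaussian kernels, a monotone signal has no more modes than slope minima. This is false by an arbitrarily large factor.

**Theorem 5.** *Let $a$ and $b$ be Gaussian with any given widths, and let $N\ge2$. There are $T>0$ and a real-analytic $r$ such that $r'$ is positive and $T$-periodic with exactly two local minima per period, while $F$ has exactly $N$ local maxima with $0\le x<T$. All of them are nondegenerate.*

We start from a sinusoidal staircase and perturb it slightly at twice its period. The perturbation is chosen to cancel the first $N-1$ harmonics of the height of the ridge of $F$.

*Proof. Step 1: Fourier expansion.* Scale both widths to $1$. Let $\psi$ be a real trigonometric polynomial with $|\psi'|<1$, and let $\varepsilon>0$. Define the graph of $r$ by

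$$t=\frac{s-\varepsilon\psi(s/\varepsilon)}{\sqrt2},\qquad r=\frac{s+\varepsilon\psi(s/\varepsilon)}{\sqrt2}.$$

Then $r$ is real-analytic, and $r'=(1+\psi')/(1-\psi')$ has period $T=\sqrt2\,\pi\varepsilon$. Put

$$X=\frac{x+u}{\sqrt2},\quad Y=\frac{u-x}{\sqrt2},\quad z=e^{iX/\varepsilon},\quad \delta=e^{-1/\varepsilon^2},\quad \Gamma(Y)=e^{-Y^2/2}.$$

In the variable $X$, (1) is the Gaussian smoothing of a periodic function. Up to a positive constant it equals

$$\mathcal F(Y,z)=\sum_{j\in\mathbb Z}\delta^{j^2/2}\,\Phi_j(Y)\,z^j,\qquad \Phi_j(Y)=\frac1{2\pi}\int_0^{2\pi}e^{-ij\theta}\,\Gamma(Y-\varepsilon\psi)\,(1-\psi')\,d\theta. \tag{9}$$

This expression is holomorphic for $Y\in\mathbb C$ and $z\ne0$, and $\Phi_{-j}(Y)=\overline{\Phi_j(\bar Y)}$.

*Step 2: prescribing the first harmonic.* Let $\psi_0=-\frac14\sin2\theta$. The $2N$ functions $\psi_0^n\cos\theta$ and $\psi_0^n\sin\theta$, $0\le n<N$, are linearly independent. Indeed, if $Q_1(\psi_0)\cos\theta+Q_2(\psi_0)\sin\theta\equiv0$, then replacing $\theta$ by $\pi/2-\theta$ gives a second equation. The resulting system has determinant $\cos2\theta$, so $Q_1=Q_2=0$.

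Let $P$ range over a bounded set of complex polynomials of degree less than $N$, and write $\Gamma P=\sum_{n<N}c_n\Gamma^{(n)}$. By independence, there is a unique $\chi$ in the real span of the functions above such that

$$\frac1{2\pi}\int_0^{2\pi} e^{-i\theta}\psi_0^n\,\chi\,d\theta=i\,n!\,(-\varepsilon)^{-n}c_n\qquad(0\le n<N).$$

It depends continuously on $P$ and is $O(\varepsilon^{1-N})$ in $C^3$. Take $\psi=\psi_0+\sqrt\delta\,\chi$. As $\varepsilon\to0$ we have $\psi\to\psi_0$ in $C^3$. So $r'$ has exactly two local minima per period for small $\varepsilon$.

For $\psi_0$ itself, $\Phi_1=0$ by $\pi$-periodicity. Expanding about $\psi_0$ and integrating the term with $\chi'$ by parts gives, for complex $|Y|\le1$,

$$\delta^{-1/2}\Phi_1(Y)=-\frac1{2\pi}\int_0^{2\pi} e^{-i\theta}\chi\,(i\Gamma+\varepsilon\Gamma')(Y-\varepsilon\psi_0)\,d\theta+O(\sqrt\delta\,\varepsilon^{2-2N}).$$

Expand the integrand in powers of $\varepsilon\psi_0$ through order $N-1$. By the choice of $\chi$, the right side is $\sum c_n\Gamma^{(n)}(Y)+O(\varepsilon)$. Thus, uniformly in $P$ and $|Y|\le1$,

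$$\Phi_0\to\Gamma,\qquad\delta^{-1/2}\Phi_1\to\Gamma P,\qquad\Phi_2\to\Gamma/4,\qquad\sup_j|\Phi_j|=O(1). \tag{10}$$

*Step 3: the ridge height.* Fix a small $\kappa>0$ and consider the annulus $\delta/\kappa\le|z|\le\kappa/\delta$. There the terms of (9) with $|j|\ge3$ total $O(\delta^{3/2})$. By (10), $\mathcal F=\Gamma+O(\kappa)+o(1)$ for $|Y|\le1$.

By Cauchy's estimate and Rouché's theorem, $\partial_Y\mathcal F$ has exactly one zero in $|Y|<\frac12$, and this zero is simple. The value of $\mathcal F$ there is a uniformly bounded holomorphic function $\ell(z)=\sum_j\ell_jz^j$ on the annulus. Hence

$$|\ell_j|\le C(\delta/\kappa)^{|j|}. \tag{11}$$

On the outer circle put $\omega=\delta z$. By (10), $\mathcal F$ converges there uniformly to

$$G_P(Y,\omega)=\Gamma(Y)\left(1+P(Y)\,\omega+\omega^2/4\right).$$

For $|\omega|\le\kappa$, the function $G_P(\cdot,\omega)$ likewise has one critical point $Y_P(\omega)$ in $|Y|<\frac12$. Let $\Lambda_P(\omega)$ be its critical value. By Cauchy's formula, the continuous maps

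$$\Theta_\varepsilon(P)=(\delta^{-1}\ell_1,\dots,\delta^{-N}\ell_N)$$

converge uniformly to the holomorphic map $\Theta(P)$ that lists the Taylor coefficients of $\Lambda_P$ of orders $1,\dots,N$.

*Step 4: a flat ridge in the limit.* For small $\omega$, the definitions of $Y_P$ and $\Lambda_P$ extend to all $P$ holomorphic near the closed unit disk. Implicit differentiation gives

$$Y_P(\omega)=P'(0)\,\omega+O(\omega^2),\qquad\frac{d}{ds}\Lambda_{P+sQ}(\omega)\Big|_{s=0}=\omega\,(\Gamma Q)(Y_P(\omega)). \tag{12}$$

Take $P_*(Y)=i\sqrt{e^{Y^2/2}-1}=iY/\sqrt2+\cdots$. Then

$$G_{P_*}=1+\Gamma\cdot(P_*+\omega/2)^2,$$

so $\Lambda_{P_*}\equiv1$. Let $P_0$ be the Taylor polynomial of $P_*$ through order $N-1$. Integrating (12) along the segment from $P_*$ to $P_0$ gives $\Lambda_{P_0}=1+O(\omega^{N+1})$. That is, $\Theta(P_0)=0$.

By (12), the derivative of $\Lambda_P$ at $P_0$ in the direction $Y^n$ is $(i/\sqrt2)^n\omega^{n+1}+O(\omega^{n+2})$. So the derivative of $\Theta$ at $P_0$ is triangular and invertible.

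*Step 5: conclusion.* Choose a closed ball around $P_0$ on which $\Theta$ is injective. Fix $\tau>0$ such that $(0,\dots,0,\tau)$ lies in the image of its interior. The Brouwer degree is stable under uniform convergence. Hence, for every small $\varepsilon$, some $P$ in the ball satisfies $\Theta_\varepsilon(P)=(0,\dots,0,\tau)$.

For real $X$, every real zero of $\partial_Y\mathcal F$ is a weighted mean of values of $\varepsilon\psi$, and so lies in $|Y|<\frac12$. The zero found in Step 3 is therefore the only real one, and it is the nondegenerate maximum in $Y$. In particular, $\ell$ is real on $|z|=1$. The local maxima of $F$ correspond to those of $\ell(e^{i\theta})$, with nondegeneracy preserved.

For the chosen $P$, (11) gives

$$\ell(e^{i\theta})=\ell_0+2\tau\delta^N\cos N\theta+O(\delta^{N+1})\quad\text{in }C^2.$$

For small $\varepsilon$ this has exactly $N$ local maxima per period, all nondegenerate. ∎

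If we keep $n$ periods and continue $r$ affinely, the slope has at most $2n+2$ valleys. By nondegeneracy, at least $Nn-O(1)$ modes persist as $n\to\infty$. So no linear bound holds for finite staircases either.

## 6. Discussions and Conclusions

Under the hypotheses of Theorem 1, no choice of fixed bandwidths makes a blurred edge produce a strict mode of $F$. A segment found on such an edge is due to the lattice or to the particular noise realization. For Gaussian kernels and a non-affine edge, Corollary 1 shows that such modes disappear from any fixed compact set, with high probability, as the lattice is refined.

For GGD residuals with $\beta<1$, the modes can belong to $F$ itself, and finer sampling does not remove them. Such shapes are commonly fitted to wavelet coefficients of natural images [13]. The shape parameter, which [14] estimates only to compute bandwidths, therefore also decides whether edge modes can be systematic.

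The results have three limitations. (1) They concern scalar intensities, product kernels and fixed bandwidths, so the adaptive estimator of [14] is not covered. (2) Theorem 2 does not count the modes over the centre. (3) Theorems 3(b) and 5 are existence results. The modes they construct may be very shallow, and the period in Theorem 5 is much smaller than the bandwidth.

Two questions remain open. (A) With Gaussian kernels and noise, can a monotone signal with a single slope minimum have two modes? (B) Which curved boundaries other than spheres are free of modes?
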